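# How Many Quantizers Does Decentralized Multihypothesis Sequential Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sensor sends binary messages to a fusion center, which tests $M$ hypotheses sequentially. The known asymptotically Bayes test randomizes among as many as $M-1$ quantizers once it has made a preliminary decision. We study the worst-case asymptotic efficiency when only $k$ quantizers may be randomized. Suppose that the hypotheses are uniformly separated in total variation and have uniformly bounded likelihood ratios. Then the efficiency has exact order $1/\log(eM/k)$ for $\log^2M\le k<M$, and it equals $M^{-(1+o(1))/\sqrt{2k}}$ when $k\to\infty$ with $k=o((\log M/\log\log M)^2)$. The second law also holds when only the chi-square divergences are bounded. Without separation, the efficiency of $M-2$ quantizers can be arbitrarily close to zero.

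## I. Introduction

In decentralized sequential detection, a sensor quantizes its observations and a fusion center decides when to stop and which hypothesis to accept. Building on Chernoff [3] and Tsitsiklis [4], Wang and Mei [1], [2] gave an asymptotically Bayes test for $M$ hypotheses. After a short first stage, the sensor switches to a maximin quantizer, which randomizes at most $M-1$ unambiguous likelihood quantizers (ULQs). These must be stored at the sensor and coordinated with the fusion center. In the three-hypothesis example of [1], however, one quantizer per state is enough. It is natural to ask how many are really needed, and what is lost with fewer.

To our knowledge, the dimension count $M-1$ is the only general answer available. The sparse strategies of Lipton and Young [5] have an additive error, and do not improve on that count when the maximin information is of order $1/M$. Pensia, Jog and Loh [6] found the logarithmic cost of quantization for two hypotheses, and gave worst-case sample size bounds for $M$ hypotheses, including bounds for identical channels. Limited shared randomness has been studied for particular composite problems; see Canonne and Nimitt [7]. These works do not compare $k$ quantizers with the maximin quantizer of the same model. The nearest analogue is rank reduction in semidefinite programming, where rank $k$ retains a fraction of order $M^{-2/k}$; see Luo et al. [8] and So, Ye and Zhang [9].

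This article makes that comparison. For separated hypotheses with bounded likelihood ratios, a bounded loss requires order $M$ quantizers in the worst case, but $\log^2M$ quantizers lose only a factor of order $\log M$. For much smaller $k$, the exponent of the loss is asymptotically $1/\sqrt{2k}$ rather than $2/k$. The reason is that a quantizer has a scale, namely the probability of its rarer message, and it is nearly useless at other scales.

Section II formulates the problem. Section III constructs new quantizers by rounding. Section IV states the main theorems and proves the efficiency guarantees, and Section V gives the matching examples.

## II. Notations and Problem Formulation

The observations are i.i.d. with one of the laws $P_0,\dots,P_{M-1}$, which have densities $f_m$. As in [1], we assume throughout that
$$P_m\Big\{\sum_l a_lf_l(X)=0\Big\}=0\quad\text{for all } m\text{ and all }a\ne0. \tag{1}$$
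A deterministic quantizer $\phi$ takes values in $\{0,1\}$. It is a ULQ if $\phi=\mathbf 1\{\sum_l a_lf_l>0\}$ for some $a\neq0$. A *soft* quantizer $\psi$ takes values in $[0,1]$, and the sensor sends 1 with probability $\psi(X)$ using a private coin. Put $I(m,l;\psi)=\mathrm{kl}(E_m\psi,E_l\psi)$, where $\mathrm{kl}$ is the binary Kullback–Leibler divergence.

A randomized quantizer $\bar\phi$ uses $\phi_j$ with probability $w_j$, and the fusion center knows $j$. Its information number is
$$I(m;\bar\phi)=\min_{l\ne m}\sum_jw_jI(m,l;\phi_j).$$
Let $I(m)$ be the supremum over all $\bar\phi$, and let $I_k(m)$ be the supremum over those with at most $k$ deterministic components.

We use the following results of [1] and [2, Section IV], which assume finite and positive pairwise divergences.

- The supremum $I(m)$ is attained with at most $M-1$ deterministic components.
- With positive priors $\pi_m$ and sampling cost $c\to0$, the Bayes risk is $(1+o(1))c|\log c|\sum_m\pi_m/I(m)$.
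- A two-stage test whose second-stage quantizers $\bar\phi_m$ have finitely many components and distinguish all pairs of hypotheses has risk $(1+o(1))c|\log c|\sum_m\pi_m/I(m;\bar\phi_m)$.

Thus $\min_mI_k(m)/I(m)$ measures the asymptotic efficiency that $k$ second-stage quantizers per state can guarantee over all priors.

Fix $B\ge4$ and $0<\delta\le1/8$.

**Assumption 1.** The total variation distance between any two hypotheses is at least $\delta$.

**Assumption 2.** $f_m\le Bf_l$ for all $m,l$.

**Assumption 2′.** $E_m[f_m/f_l]\le B$ for all $m,l$.

Assumption 2′ is weaker than Assumption 2. Normal laws with identity covariance, in any dimension, satisfy (1) and Assumptions 1 and 2′ for suitable $B,\delta$ if the distances between their means lie in a fixed compact subinterval of $(0,\infty)$.

*Problem (P):* Find the infimum $e_k(M)$ of $\min_mI_k(m)/I(m)$ over all models satisfying Assumptions 1 and 2, and the corresponding infimum $e_k'(M)$ under Assumptions 1 and 2′.

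By symmetry we work with the state $m=0$. Write
$$n=M-1,\qquad L=\log n,\qquad \iota=I(0),\qquad \nu_l(v)=E_lv-E_0v,$$
where $v$ may be vector valued and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ and $\delta$. Equal weights on the quantizers $\mathbf 1\{f_l>f_0\}$, together with the Pinsker and Jensen inequalities, show that under Assumptions 1 and 2′
$$2\delta^2/n\le\iota\le\log B. \tag{2}$$

For a function $a$ with $E_0a=0$, define
$$Q(\psi;a)=\frac{(E_0[\psi a])^2}{E_0\psi\,(1-E_0\psi)},$$
with $0/0=0$. Since $r-1-\log r\asymp(r-1)^2$ on $[1/B,B]$, Assumption 2 gives
$$I(0,l;\psi)\asymp Q(\psi;f_l/f_0-1)=\frac{\nu_l(\psi)^2}{E_0\psi\,(1-E_0\psi)}. \tag{3}$$
Both $I$ and $Q$ are unchanged when $\psi$ is replaced by $1-\psi$, so we may assume $E_0\psi\le1/2$ when convenient.

## III. Our Proposed Quantizers

Rather than select some components of the maximin quantizer, we blend many of them into one soft quantizer. The first lemma, in the spirit of [4], shows that this is allowed.

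**Lemma 1.** For every soft $\psi$ there is a ULQ $\phi$ with $I(m,l;\phi)\ge I(m,l;\psi)$ for all $m,l$.

*Proof.* The set $Z$ of vectors $(E_m\psi)_m$ is compact and convex, and it contains $o=(\frac12,\dots,\frac12)$. Each of its points has the form $o+s(z-o)$, with $s\in[0,1]$ and $z$ on the boundary of $Z$. The point $z$ maximizes $\int\psi\sum_m a_mf_m$ for some $a\ne0$. By (1), it comes from the corresponding ULQ $\phi$. Convexity of $\mathrm{kl}$ gives $I(m,l;\psi)\le sI(m,l;\phi)$. ∎

Hence $I_k(m)$ is the same for soft quantizers, deterministic quantizers and ULQs.

The next lemma does the blending. Clipping a Gaussian vector is a device from a standard proof of Grothendieck's inequality [10, Ch. 1]. Here a fixed point makes the clipping error small in every direction at once.

**Lemma 2.** Let $v$ be a measurable function on a set $A$ that takes finitely many values in a Euclidean unit ball. There is a random function $\xi:A\to[-1,1]$ with the following property. For every finite signed measure $\nu$ on $A$ with $\int v\,d\nu\ne0$, the random variable $\int\xi\,d\nu$ has a density bounded by $120/|\int v\,d\nu|$.

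*Proof.* Let $G$ be the Gram matrix of the values of $v$, and let $a$ list the $\nu$-masses of its level sets. Then $|\int v\,d\nu|^2=a^TGa$. We construct $\xi$ as a vector indexed by these level sets.

Let $\mathcal K$ be the compact convex set of positive semidefinite matrices with diagonal entries at most 1. For $\Gamma\in\mathcal K$, take $g\sim N(0,\Gamma)$, let $\zeta$ be $g$ with each coordinate clipped to $[-4,4]$, and put
$$R(\Gamma)=E(g-\zeta)(g-\zeta)^T.$$
The map $R$ is continuous, as one sees by writing $g$ as $\Gamma^{1/2}$ times a standard normal vector. If $W$ is standard normal with density $\varphi$, the diagonal entries of $R(\Gamma)$ are at most $E(|W|-4)_+^2\le\varphi(4)/16<10^{-5}$. By Brouwer's theorem, some $\Gamma\in\mathcal K$ satisfies
$$\Gamma=\tfrac12\big(G+10^5R(\Gamma)\big).$$
For this $\Gamma$, which does not depend on $a$, we have $G\preceq2\Gamma$ and $R(\Gamma)\preceq2\cdot10^{-5}\Gamma$. With $\sigma^2=a^T\Gamma a$, Chebyshev's inequality gives
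$$\Pr\{|\langle a,\zeta\rangle|\le\sigma/10\}\le\Pr\{|W|\le1/5\}+0.002<1/4.$$

Take independent copies $\zeta_j$ of $\zeta$ and independent variables $U_j$ uniform on $[-1,1]$. Set
$$\xi=\tfrac14\sum_{j\ge1}2^{-j}U_j\zeta_j.$$
Let $J$ be the first $j$ with $|\langle a,\zeta_j\rangle|>\sigma/10$. Then $E2^J\le\sum_j2^j4^{1-j}=4$. Given all the $\zeta_j$ and all $U_j$ with $j\neq J$, the variable $\langle a,\xi\rangle$ is uniform on an interval of length at least $2^{-J}\sigma/20$. Its unconditional density is therefore at most $80/\sigma\le120/\sqrt{a^TGa}$. ∎

We apply Lemma 2 on sets where a vector of quantizers has roughly constant length. The probability estimate below is of the kind used in [8], [9].

**Lemma 3.** Let Assumption 2 hold, and let $v_1,\dots,v_N$ be vector functions with finitely many values. Suppose that $v_i$ vanishes outside $A_i$, that $|v_i|^2\le\lambda_i$, and that
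$$\sum_i\lambda_iP_0(A_i)\le11,\qquad \sum_i|\nu_l(v_i)|^2\ge\beta\quad(1\le l\le n).$$
If $t\ge1$ is an integer and $k\ge Nt+\lfloor ne^{-t}\rfloor$, then $I_k(0)\gtrsim\min(\beta,\iota)$.

*Proof.* For $i\le N$ and $j\le t$, draw $\xi_{ij}$ independently from Lemma 2 applied to $v_i/\sqrt{\lambda_i}$ on $A_i$. Give the quantizer
$$\psi_{ij}=\mathbf 1_{A_i}(1+\xi_{ij})/2$$
the weight $w_{ij}=\lambda_iP_0(A_i)/(11t)$. The weights sum to at most 1, and normalizing them can only help.

Fix $l$, put $b_i=|\nu_l(v_i)|$, and ignore the indices with $b_i=0$. The variables $Y_{ij}=240\sqrt{\lambda_i}\,\nu_l(\psi_{ij})/b_i$ have densities at most 1. By (3) and $E_0\psi_{ij}\le P_0(A_i)$,
$$\sum_{i,j}w_{ij}I(0,l;\psi_{ij})\gtrsim\frac{\beta V}{t},\qquad V=\sum_i\frac{b_i^2}{\sum_hb_h^2}\sum_jY_{ij}^2 .$$
Since $Ee^{-sY_{ij}^2}\le\sqrt{\pi/s}$, independence and convexity give $Ee^{-sV}\le(\pi/s)^{t/2}$. Taking $s=\pi e^3$ yields $\Pr\{V\le t/(2s)\}\le e^{-t}$.

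Some realization therefore gives information $\gtrsim\beta$ against all but $\lfloor ne^{-t}\rfloor$ alternatives. Consider the model consisting of $P_0$ and these exceptions. Its maximin quantizer has at most $\lfloor ne^{-t}\rfloor$ components and information at least $\iota$. Mix the two randomized quantizers with equal weights, and apply Lemma 1. ∎

## IV. Characterizing the Efficiency of $k$ Quantizers

We can now answer Problem (P) in two ranges of $k$.

**Theorem 1.** For all sufficiently large $M$ and all $k$ with $\log^2M\le k\le M-1$,
$$e_k(M)\asymp\frac1{\log(eM/k)}.$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $k_0=k_0(\varepsilon,B,\delta)$ such that, if $M\ge k_0$ and $k_0\le k\le k_0^{-1}(\log M/\log\log M)^2$, then
$$M^{-(1+\varepsilon)/\sqrt{2k}}\le e_k'(M)\le e_k(M)\le M^{-(1-\varepsilon)/\sqrt{2k}}.$$

Both efficiencies are nondecreasing in $k$. It follows that, under Assumptions 1 and 2′, order $(\log M/\log\log M)^2$ ULQs are necessary and sufficient to guarantee a polylogarithmic loss. In particular, that many suffice for the normal models of Section II.

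The upper bounds are proved in Section V. For the lower bounds, let $\phi_j$ and $w_j$, $j\le n$, be the components and weights of a maximin quantizer for state 0, with $p_j=E_0\phi_j\le1/2$.

### A. The lower bound in Theorem 1

By (3), $I(0,l;\phi_j)\lesssim\nu_l(\phi_j)^2/p_j\le B^2p_j$. We may thus discard the components for which $p_j$ is below a small multiple of $\iota$. By (2), the remaining ones satisfy
$$1/p_j\lesssim n,\qquad \sum_jw_j\nu_l(\phi_j)^2/p_j\gtrsim\iota\quad(1\le l\le n). \tag{4}$$

*The case $k<\sqrt n$.* Let $v=(\sqrt{w_j/p_j}\,\phi_j)_j$. Then $E_0|v|^2\le1$, $|v|^2\lesssim n$ and $|\nu_l(v)|^2\gtrsim\iota$. Put
$$A_0=\{|v|^2\le1\},\qquad A_i=\{10^{i-1}<|v|^2\le10^i\}\quad(i\ge1),$$
and take $v_i=v\mathbf 1_{A_i}$ and $\lambda_i=10^i$. For large $n$ there are $N\le L/2$ nonempty sets, and $\sum_i\lambda_iP_0(A_i)\le11$. By the Cauchy–Schwarz inequality,
$$\sum_i|\nu_l(v_i)|^2\ge|\nu_l(v)|^2/N\gtrsim\iota/L.$$
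Take $t=\lfloor L\rfloor+1$, so that $Nt\le L^2\le k$ and $ne^{-t}<1$. Lemma 3 gives $I_k(0)\gtrsim\iota/L$. This suffices, because $\log(eM/k)\ge L/2$.

*The case $k\ge\sqrt n$.* Put $\rho=n/k$ and $r=\lceil K\rho^2\rceil$, where $K$ is a large absolute constant. List each $\phi_j$ exactly $\lceil nw_j\rceil$ times, so that the list has at most $2n$ entries. Sort the entries into $O(L)$ classes according to the dyadic interval that contains $p_j$. Cut the classes into groups of at most $r$ entries, obtaining at most $2n/r+O(L)$ groups.

For a group $\mathcal G$, let $v_{\mathcal G}$ have one coordinate $\phi_j/\sqrt{np_j}$ for each of its entries. By (4),
$$\sum_{\mathcal G}E_0|v_{\mathcal G}|^2\le2,\qquad\sum_{\mathcal G}|\nu_l(v_{\mathcal G})|^2\gtrsim\iota.$$
The nonzero values of $|v_{\mathcal G}|^2$ lie within a factor $2r$ of each other. Split the support of $v_{\mathcal G}$ into at most $N_1=\lceil\log_22r\rceil$ sets, on each of which $|v_{\mathcal G}|^2$ varies by at most a factor 2. The restrictions to these sets satisfy the hypotheses of Lemma 3, with $\sum_i\lambda_iP_0(A_i)\le4$ and $\beta\gtrsim\iota/N_1$.

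Take $t=\lceil\log2\rho\rceil$. Then $ne^{-t}\le k/2$, and
$$Nt\le\frac{2N_1t}{K\rho}\,k+O(L^3)\le\frac k2$$
if first $K$ and then $n$ is large enough, uniformly in $k$. Since $N_1\lesssim\log(eM/k)$, Lemma 3 completes the proof. ∎

### B. The lower bound in Theorem 2

Only Assumptions 1 and 2′ are used here. We take $k_0$, and hence $n$, as large as needed. Put $\kappa=\iota/L^2$ and $\hat p_j=\max(p_j,\kappa)$.

*Step 1: a quadratic bound.* We claim that
$$I(0,l;\phi_j)\le\iota/2+O(L)\,\nu_l(\phi_j)^2/\hat p_j. \tag{5}$$
Drop the index $j$ and write $q=E_l\phi$. Data processing gives $p^2/q+(1-p)^2/(1-q)\le B$, so $q\ge p^2/B$ and $1-q\ge1/(4B)$. If $q\ge\hat p/2$, then
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{8B(p-q)^2}{\hat p}.$$
If $q<\hat p/2$, then (2) gives $\mathrm{kl}(p,q)\le p\log(B/p)+4Bq\lesssim\hat pL$. This is at most $\iota/2$ when $\hat p=\kappa$. When $\hat p=p$, we have $\hat p\le4(p-q)^2/\hat p$. This proves (5).

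Consequently $v=(\sqrt{w_j/\hat p_j}\,\phi_j)_j$ satisfies
$$E_0|v|^2\le1,\qquad |v|^2\le1/\kappa,\qquad|\nu_l(v)|^2\ge\kappa.$$
Let $S=\lceil\log(1/\kappa)\rceil\le2L$. Put $A_0=\{|v|^2\le1\}$ and $A_i=\{e^{i-1}<|v|^2\le e^i\}$ for $1\le i\le S$. Then $\sum_ie^iP_0(A_i)\le4$. By the triangle inequality, each $l$ has a level $i=i(l)$ with
$$|\nu_l(v\mathbf 1_{A_i})|\ge b:=\sqrt\kappa/(S+1).$$

*Step 2: a quantizer at scale $y$.* Let $\tau=(1+\varepsilon/2)L/\sqrt{2k}$. For $y\in[-\tau,S+\tau]$, define
$$\psi_y=\sum_{i=0}^S\min(1,e^{i-y})\,\mathbf 1_{A_i}\,\frac{1+\xi_i}2,$$
where the $\xi_i$ are drawn independently from Lemma 2 applied to $e^{-i/2}v$ on $A_i$. Then $E_0\psi_y\le4e^{-y}$. The single summand with $i=i(l)$ shows that $\nu_l(\psi_y)$ has density at most $240e^{(y+|i-y|)/2}/b$.

Say that $\psi_y$ *serves* $l$ if $|\nu_l(\psi_y)|\ge\Delta_y:=be^{-(y+\tau)/2}/480$. The density bound gives
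$$\Pr\{\psi_y\text{ does not serve }l\}\le\exp\{-\tfrac12(\tau-|i(l)-y|)_+\}. \tag{6}$$
Note that $\Delta_y\le e^{-y}$, because $y\le S+\tau$ and $b^2e^S\le e$. Also,
$$\mathrm{kl}(p,q)=\int_p^q\frac{s-p}{s(1-s)}\,ds\ge\frac{(p-q)^2}{2(p+|p-q|)}.$$
So if $\psi_y$ serves $l$, then $I(0,l;\psi_y)\ge\Delta_y^2e^y/10\gtrsim b^2e^{-\tau}$.

*Step 3: spreading the scales.* Put $k'=\lceil k/(1+\varepsilon/2)\rceil$ and $z=S+2\tau$. Let $y_1,\dots,y_{k'}$ be the midpoints of $k'$ equal subintervals of $[-\tau,S+\tau]$, and draw the $\psi_{y_j}$ independently. For $0\le i\le S$, the function $(\tau-|i-y|)_+$ has integral $\tau^2$ and total variation $2\tau$ on this interval. Hence
$$\sum_j(\tau-|i-y_j|)_+\ge k'\tau^2/z-2\tau.$$
Since $k'\tau^2\ge(1+\varepsilon/2)L^2/2$, the arithmetic–geometric mean inequality gives
$$\frac{k'\tau^2}{2z}\ge\sqrt{1+\varepsilon/2}\,L-z.$$
By (6), the expected number of alternatives served by none of the $k'$ quantizers is at most
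$$\exp\{L+S+3\tau-\sqrt{1+\varepsilon/2}\,L\}\le e^S,$$
where we used $\tau\le2L/\sqrt{k_0}$. Fix a realization whose set $F$ of unserved alternatives has $|F|\le e^S\le e/\kappa$.

*Step 4: the unserved alternatives.* If $F$ is nonempty, apply Lemma 2 to
$$u=|F|^{-1/2}\big(\mathbf 1\{f_l>f_0\}\big)_{l\in F}.$$
Assumption 1 gives $|\nu_l(u)|\ge\delta\sqrt{\kappa/e}$ for $l\in F$. Draw $k-k'\ge\varepsilon k/4$ independent quantizers $\psi=(1+\xi)/2$. For each of them,
$$\Pr\{|\nu_l(\psi)|<|\nu_l(u)|e^{-\tau/2}/480\}\le e^{-\tau/2}.$$
Since $(k-k')\tau/2>L$, a union bound gives a realization in which every $l\in F$ has a quantizer that avoids this event. By Pinsker's inequality, that quantizer has $I(0,l;\psi)\gtrsim\kappa e^{-\tau}$.

Give all the quantizers equal weights and apply Lemma 1. As $k\le L^2$,
$$I_k(0)\gtrsim b^2e^{-\tau}/k\gtrsim\iota\,e^{-\tau}/L^6.$$
In the stated range, $L/\sqrt k\ge\frac12\sqrt{k_0}\log L$. For large $k_0$, the factor $L^6$ and the constant are therefore at most $\exp\{\varepsilon L/(2\sqrt{2k})\}$ together. This proves the lower bound. ∎

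## V. Examples

We first record how to turn a family of functions into a model that satisfies all the assumptions.

**Lemma 4.** Let $a_1,\dots,a_n$ be functions on a finite probability space, with mean zero and $|a_l|\le1$. Repetitions are allowed. Suppose that:

1. some randomized quantizer has $\sum_jw_jQ(\phi_j;a_l)\ge\alpha$ for every $l$;
2. every randomization of $k$ soft quantizers has $\sum_jw_jQ(\psi_j;a_l)\le\beta$ for at least $1/\beta$ indices $l$.

Then $e_k(M)\lesssim\beta/\alpha$.

*Proof.* Adjoin independent fair signs $s_1,\dots,s_n$, call the resulting law $P_0$, and set
$$f_l/f_0=1+(a_l+s_l)/4.$$
All likelihood ratios are at most 3. Since $E_ls_l-E_ms_l=1/4$ for $l\ge1$ and $m\ne l$, all total variation distances are at least $1/8$. By (3) and the first hypothesis, $I(0)\gtrsim\alpha$.

Now take $k$ soft quantizers on the enlarged space. Averaging a quantizer over the signs does not change $Q(\psi;a_l)$, so the second hypothesis applies to them. Bessel's inequality gives $\sum_lQ(\psi;s_l)\le1$ for every $\psi$. Hence one of the indices supplied by the second hypothesis also has $\sum_jw_jQ(\psi_j;s_l)\le\beta$. By (3), $I_k(0)\lesssim\beta$, even with soft components.

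To obtain (1), adjoin a variable $T$ uniform on $[-1,1]$. Multiply $f_m$ by $1+\eta'\ell_{m+1}(T)$, where $\ell_j$ is the Legendre polynomial of degree $j$. A nontrivial combination of the new densities is a nonzero polynomial in $T$ at each original point, so (1) holds. Assumptions 1 and 2 hold for small $\eta'>0$. Every message probability changes by a factor $1+O(\eta')$, so $I(0)$ and $I_k(0)$ change by $O(\eta')$. Let $\eta'\to0$. ∎

### A. All $M-1$ quantizers may be needed

Suppose that $P_0(A)=\mu$, $|a|\le\sqrt{\gamma/\mu}\,\mathbf 1_A$ and $\theta=E_0\psi>0$. Since $E_0[\psi\mathbf 1_A]\le\min(\theta,\mu)$,
$$(E_0[\psi a])^2/\theta\le\gamma\min(\theta/\mu,\ \mu/\theta). \tag{7}$$
This inequality explains why Assumption 1 cannot be dropped.

**Proposition 1.** For every $M\ge3$, the infimum of $I_{M-2}(0)/I(0)$ over models satisfying (1) and Assumption 2 is zero.

*Proof.* For small $\eta$, take disjoint events with $P_0(A_l)=\eta^l$, $1\le l\le n$, and an independent fair sign $s$. Put $a_l=\eta^{(n-l)/2}s\mathbf 1_{A_l}$ and $f_l/f_0=1+a_l/2$. Equal weights on the quantizers $\mathbf 1\{a_l>0\}$ give $I(0)\gtrsim\eta^n/n$.

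By (7), a quantizer with $\theta\le1/2$ has $Q(\psi;a_l)\le2\eta^{n+1/2}$ unless $\eta^{l+1/2}<\theta<\eta^{l-1/2}$. This exception occurs for at most one $l$, so $I_{n-1}(0)\lesssim\eta^{n+1/2}$. Enforce (1) as in Lemma 4, with $\eta'\ll\eta^{n+1}$, and let $\eta\to0$. ∎

### B. The upper bound in Theorem 1

As in the two-hypothesis example of [6], the loss comes from information spread evenly over many scales. Here the spreading affects only those quantizers that try to serve many alternatives at once.

Let $S=\lfloor\frac12\log_2(n/(4k))\rfloor$. If $S<1$, the bound follows from $e_k\le1$. Otherwise $S\asymp\log(eM/k)$. Put $u=2^S$ and $d=4ku$, so that $ud\le n$.

Take disjoint events $A_1,\dots,A_S$ with probabilities $\mu_i=2^{-i}$. Given $A_i$, let $a_1,\dots,a_d$ be i.i.d., equal to each of $\pm1$ with probability $q_i/2$ and to zero otherwise, where $q_i=2^i/u$. Outside these events they vanish. Form a list of length $n$ that contains each $a_t$ at least $\lfloor n/d\rfloor$ times.

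Since $Q(\mathbf 1\{a_t=1\};a_t)\ge S/(2u)$, the first hypothesis of Lemma 4 holds with $\alpha=S/(2ud)$.

Fix a soft $\psi$ with $0<\theta=E_0\psi\le1/2$. Call $x\in\mathbb R^d$ *admissible* if $|x|\le1$ and $\max_t|x_t|\le u^{-1/2}$. For admissible $x$, the function $g=\sum_tx_ta_t$ satisfies
$$E_0[g^4\mid A_i]\le3q_i^2+q_i/u\le4q_i^2.$$
Hölder's inequality and $q_i=1/(u\mu_i)$ give
$$|E_0[\psi g]|\le\sum_i\min(\theta,\mu_i)^{3/4}(4\mu_iq_i^2)^{1/4}\le\sqrt{\frac{2\theta}u}\sum_i\min\Big(\frac\theta{\mu_i},\frac{\mu_i}\theta\Big)^{1/4}.$$
The last sum is bounded by two geometric series. Thus $h=(E_0[\psi a_t])_t$ satisfies $\langle h,x\rangle\le D$ for all admissible $x$, where $D=C\sqrt{\theta/u}$ and $C$ is an absolute constant.

We now use a standard splitting from interpolation theory [11]. Let $h'$ be $h$ with its $u$ largest coordinates in absolute value set to zero. Testing against $x=\pm u^{-1/2}$ on those coordinates gives $\max_t|h'_t|\le D/\sqrt u$. If $|h'|>D$, then $x=h'/|h'|$ is admissible and $\langle h,x\rangle>D$, a contradiction. Hence $|h'|\le D$. Apart from $u$ indices, the values $Q(\psi;a_t)$ therefore sum to at most $2C^2/u$.

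Given a randomization of $k$ quantizers, remove their at most $ku=d/4$ exceptional indices. By Markov's inequality, at least $d/2$ of the remaining indices satisfy
$$\sum_jw_jQ(\psi_j;a_t)\le\beta:=8\max(C^2,1)/(ud).$$
They account for at least $n/4\ge1/\beta$ entries of the list. Lemma 4 gives $e_k(M)\lesssim1/S$, which completes the proof of Theorem 1. ∎

### C. The upper bound in Theorem 2

This example combines the scales of Proposition 1 with the pigeonhole argument of Siegel's lemma. Let $S=\lfloor L/2\rfloor$. Choose an integer $H\ge1$ with $\log(H+1)\ge(1-\varepsilon/16)\log(2H+1)$, and put
$$d=\lfloor\log(n/S)/\log(2H+1)\rfloor.$$
For large $n$ we have $(H+1)^d\ge n^{1-\varepsilon/8}$.

Take disjoint events with $P_0(A_i)=e^{-i}$, $1\le i\le S$, and an independent vector $z$ uniform on $\{\pm1\}^d$. Define
$$a_{i,x}=e^{(i-S)/2}\,\mathbf 1_{A_i}\,\frac{\langle x,z\rangle}{Hd},\qquad x\in\{-H,\dots,H\}^d.$$
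There are at most $n$ such functions with $x\neq0$. List them all, with repetitions if necessary, to obtain $n$ entries.

The quantizer $\mathbf 1_{A_i}\mathbf 1\{z_t=1\}$ has $Q\ge e^{-S}x_t^2/(2H^2d^2)$ against $a_{i,x}$. Equal weights on these $Sd$ quantizers give
$$\alpha=\frac{e^{-S}}{2H^2d^3S}\gtrsim\frac{e^{-S}}{H^2L^4}.$$

Consider any $k$ soft quantizers. Constant ones may be ignored, so write $E_0\psi_j=e^{-y_j}\le1/2$. Put
$$\tau=(1-\varepsilon/2)L/\sqrt{2k},\qquad\omega_{ij}=(\tau-|i-y_j|)_+.$$
For each $j$ we have $\sum_i\omega_{ij}\le\tau^2+\tau$. When $k_0$ is large, so are $\tau$ and $L$, and some $i\le S$ therefore satisfies
$$\sum_j\omega_{ij}\le k(\tau^2+\tau)/S\le(1-\varepsilon/2)L.$$

Fix this $i$. The maps $\Lambda_j(x)=e^{y_j/2}E_0[\psi_ja_{i,x}]$ are linear in $x$, and (7) gives
$$|\Lambda_j(x)|\le e^{-(S+|i-y_j|)/2}.$$
Cut this range of values of $\Lambda_j$ into $\lfloor e^{\omega_{ij}/2}\rfloor$ equal intervals. Each has length at most $4e^{-(S+\tau)/2}$. The products of these intervals form at most $n^{1/2-\varepsilon/4}$ boxes, so at least $n^{1/2+\varepsilon/8}$ points of $\{0,\dots,H\}^d$ are mapped into one box.

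Subtract one of these points from the others. For large $k_0$, this produces at least $n^{1/2+\varepsilon/8}-1\ge e^{S+\tau}$ distinct nonzero vectors $x$, each of which satisfies
$$Q(\psi_j;a_{i,x})\le2\Lambda_j(x)^2\le\beta:=32e^{-S-\tau}\quad\text{for every }j.$$
Lemma 4 gives $e_k(M)\lesssim H^2L^4e^{-\tau}$. As in Section IV-B, the factor $H^2L^4$ and the constant are absorbed when $k_0$ is large. Hence $e_k(M)\le M^{-(1-\varepsilon)/\sqrt{2k}}$, and Theorem 2 is proved. ∎

## VI. Conclusion

The count of $M-1$ quantizers cannot be lowered in general. For separated hypotheses with bounded likelihood ratios, its order cannot be lowered if the loss is to stay bounded. For those models, however, $\log^2M$ ULQs already come within a factor of order $\log M$ of the maximin information, and far fewer ULQs incur a worst-case loss of $M^{(1+o(1))/\sqrt{2k}}$.

Several questions remain. Between the ranges of the two theorems we know only that the loss is polylogarithmic. We have not determined the exact exponent for a small fixed $k$, or whether Theorem 1 holds under Assumption 2′. The fixed point in Lemma 2 proves existence but does not supply an efficient algorithm. Larger message alphabets and multiple sensors are not treated here.
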